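\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.5cm,bottom=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{Proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\title{On convex cones of lower semicontinuous functions in which the minimax equality holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex cones of real-valued lower semicontinuous functions on a Hilbert space which contain the continuous affine functions and the squared norm. We prove that the minimax equality holds for every $k+1$ members of such a cone if and only if every local $\Phi_{lsc}$-subgradient of a maximum of $k$ members is a global one. We then classify the translation invariant cones on $\R^n$ with this property: all members are quadratic along a common subspace, and each nonconvex member is strictly concave in $k$ dimensions of that subspace. If the cone is also rotation invariant, then it consists of convex functions, or $k=1$ and it consists of quadratic functions, or $k\le n$ and it is the linear span of $\Phi_{lsc}$. This list is incomplete in infinite dimensions. In every Hilbert space, however, a cone with the property which contains all strongly convex continuous quadratic forms consists of convex functions or, if $k=1$, of quadratic functions.

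\medskip
\noindent\textbf{Keywords:} minimax theorems; $\Phi$-convexity; globalization property; paraconvex functions; S-lemma; hidden convexity

\medskip
\noindent\textbf{Mathematics Subject Classification 49J35; 49J52; 52A01; 90C26; 90C46}
\end{abstract}

\section{Introduction}

In this paper we ask which classes of functions admit a minimax theorem. The equality in question is
\begin{equation}
\tag{*}\label{mm}
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y),
\end{equation}
where $X$ is a Hilbert space, $Y$ is compact and convex, and $a$ is concave and continuous in $y$. Two cases are classical. The equality holds when $a$ is convex in $x$. It also holds when $a(x,y)=(1-y)f_0(x)+yf_1(x)$, $y\in[0,1]$, with arbitrary quadratic functions $f_0,f_1$; this is a form of the S-lemma \cite{polik,yuan}. We show that, among the invariant classes specified below, there is nothing on $\R^n$ besides the convex case, the quadratic case and a precisely described mixture of the two.

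Our starting point is the work of Syga \cite{syga} on lower semicontinuous quadratically minorized (l.s.q.m.) functions. These are the suprema of functions from
$$
\Phi_{lsc}:=\{x\mapsto -b\|x\|^2+\langle v,x\rangle+c\ :\ b\ge0,\ v\in X,\ c\in\R\}.
$$
That paper has two themes. One is globalization in the sense of Rolewicz \cite{rolewicz}: a local $\Phi_{lsc}$-subgradient of an l.s.q.m.\ function yields a global one once the coefficient $b$ is enlarged (\cite{syga}, Proposition 3.5). The other is the search for the weakest conditions which give \eqref{mm} for l.s.q.m.\ functions. It turns out that the first theme governs the second. What matters is whether $b$ has to be enlarged.

\begin{definition}\label{adm}
A class $\F$ of lower semicontinuous functions $X\to\R$ is {\em admissible} if it is a convex cone containing $-\Phi_{lsc}$. For an integer $k\ge1$, it has the {\em minimax property} $(M_k)$ if for all $f_0,\dots,f_k\in\F$
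\begin{equation}
\tag{**}\label{Mk}
\sup_{\lambda\in\Delta_k}\inf_{x\in X}\sum_{i=0}^k\lambda_if_i(x)=\inf_{x\in X}\max_{0\le i\le k}f_i(x),
\end{equation}
where $\Delta_k:=\{\lambda\in\R_+^{k+1}:\sum_i\lambda_i=1\}$.
\end{definition}

An admissible class is thus closed under forming Lagrangians, and it allows affine constraints and ball constraints. Property $(M_k)$ amounts to strong Lagrangian duality for $k$ inequality constraints (Remark \ref{forms}). No smoothness, continuity or growth of the members is assumed.

We first prove, in every Hilbert space, that an admissible class has $(M_k)$ if and only if the local and the global $\Phi_{lsc}$-subdifferentials coincide for every maximum of $k$ of its members (Theorem \ref{criterion}).

Our main result is a classification (Theorem \ref{main}). Let $\F$ be a translation invariant admissible class on $\R^n$. Then $\F$ has $(M_k)$ if and only if there is a subspace $E$ such that every $f\in\F$ is the sum of a quadratic function and a function constant along $E$, and every nonconvex $f\in\F$ is strictly concave on some $k$-dimensional subspace of $E$. For $E=\{0\}$ this is the convex minimax theorem, and for $E=\R^n$, $k=1$ it is the S-lemma. Translation invariance may be replaced by the requirement that some finite set of members is not simultaneously affine on any circle.

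If $\F$ is also invariant under rotations, the mixed cases disappear. Then $(M_1)$ holds exactly when all members are convex or all members are quadratic. For $k\ge2$ the only such class with $(M_k)$ and with a nonconvex member is the linear span of $\Phi_{lsc}$, and it requires $k\le n$ (Theorem \ref{rigid}). In infinite dimensions there are further invariant classes (Example \ref{infinite}), but the alternative ``convex or quadratic'' persists when $\F$ contains all strongly convex continuous quadratic forms (Theorem \ref{hilbert}).

Let us compare this with earlier work. For a single function $a$, the intersection property of \cite{bed-syg,syga18} is necessary and sufficient for \eqref{mm}, and \cite{syga} relates it to the zero subgradient condition. These criteria do not identify the functions which satisfy them. Many structured nonconvex problems are known to have no duality gap: quadratic problems with repeated eigenvalues \cite{beck,kilinc}, trust-region problems under a dimension condition \cite{jeyakumar}, and systems which couple two quadratic functions with convex ones \cite{yang}; see \cite{chancelier,huy} for recent results. The sufficiency part of our classification is in the same spirit. Its necessity part shows that, for the classes above, such structure cannot be avoided.

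The idea of deriving a minimax equality from the absence of nonglobal local minima is due to Borenshtein and Shul'man \cite{borenshtein}, and was developed in \cite{saint,ricceri} under compactness assumptions. Proposition \ref{interval} replaces compactness by stability under perturbations from $-\Phi_{lsc}$, which is what allows it to cover indefinite quadratic functions. The closest rigidity results that we know concern the two-piece property of compact submanifolds \cite{banchoff,kuiper}, that is, finite-dimensional linear spaces of functions. From that theory we borrow Kuiper's method of iterated top-sets.

The paper is organized as follows. Section 2 collects notation and known facts. In Section 3 we introduce the exact globalization property, relate it to the minimax equality and show when it forces paraconvexity (Proposition \ref{convex}). In Section 4 we introduce the splitting condition and prove its sufficiency (Proposition \ref{suff}) and its necessity (Proposition \ref{nec}). The minimax theorems are stated and proved in Section 5.

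\section{Admissible classes -- the framework}

Throughout, $X\neq\{0\}$ is a real Hilbert space identified with its dual, and $\bar B(x,r)$ is a closed ball. We write
$$
\Phi_\pm:=\Phi_{lsc}\cup(-\Phi_{lsc})
$$
for the linear span of $\Phi_{lsc}$. A function is {\em quadratic} if it is a polynomial of degree at most two on every finite-dimensional subspace. A {\em tilt} of $f$ is a function $f-\langle v,\cdot\rangle$, $v\in X$.

A lower semicontinuous function $f:X\to\R$ is l.s.q.m.\ exactly when its {\em threshold}
$$
\tau(f):=\inf\{b>0\ :\ f+b\|\cdot\|^2\text{ is bounded below}\}
$$
is finite. The threshold does not change if $\|\cdot\|^2$ is replaced by $\|\cdot-p\|^2$, $p\in X$. The function $f$ is {\em paraconvex} if $f+\rho\|\cdot\|^2$ is convex for some $\rho\ge0$. The least such $\rho$ is denoted by $\rho(f)$.

\begin{remark}\label{forms}\rm
Let $\F$ be admissible.

a) The supremum in \eqref{Mk} is attained, by upper semicontinuity and compactness. Since $\F$ contains the constants, $(M_k)$ says that whenever $f_0,\dots,f_k\in\F$ and $\max_if_i\ge0$ on $X$, some convex combination of the $f_i$ is nonnegative on $X$.

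b) Equivalently, every problem $\inf\{f_0:f_1\le0,\dots,f_k\le0\}$ with data in $\F$, with a finite value $\alpha$ and with a strictly feasible point, has multipliers $\mu_i\ge0$ such that $f_0+\sum_{i\ge1}\mu_if_i\ge\alpha$. To obtain them, apply a) to $f_0-\alpha,f_1,\dots,f_k$. Conversely, let $\max_if_i\ge0$. If already $\max_{i\ge1}f_i\ge0$, discard $f_0$ and use induction. Otherwise use the constraints $f_i+\delta\le0$, normalize the multipliers and let $\delta\downarrow0$.
\end{remark}

We recall three known facts.

\begin{proposition}[\cite{clsw}, Chapter 1, Theorems 3.1 and 5.1]\label{vp}
Let $h:X\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$. Then $h+\varepsilon\|\cdot-p\|^2$ attains its infimum for a dense set of points $p\in X$.
\end{proposition}

\begin{proposition}\label{env}
Let $h:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $h(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Every point of the relative interior of $\co(\operatorname{dom}h)$ is a convex combination of minimizers of one tilt of $h$.
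\end{proposition}

Indeed, the infimum which defines the convex envelope of $h$ at that point is attained (\cite{rw}, Corollary 3.47), and one tilts by a subgradient of the envelope.

\begin{proposition}[\cite{rock}, Theorem 8.8, Corollaries 13.4.2 and 14.2.2]\label{lin}
Let $g:\R^n\to\R$ be convex. The vectors $w$ such that $t\mapsto g(x+tw)$ is affine for every $x$ form a subspace, the {\em lineality space} of $g$. If it is $\{0\}$, then some tilt of $g$ tends to $+\infty$ as $\|x\|\to\infty$.
\end{proposition}

For closed classes with enough symmetry, the inclusion $-\Phi_{lsc}\subset\F$ is almost automatic. A {\em similarity} is a map $x\mapsto tUx+p$ with $t>0$ and $U$ orthogonal.

\begin{proposition}\label{auto}
Let $\F$ be a convex cone of continuous functions on $\R^n$ which contains the constants, is closed under locally uniform convergence and is invariant under similarities. If some member of $\F$ is not superharmonic, then $\F$ is admissible.
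\end{proposition}

\begin{Proof}
Mollifications of members belong to $\F$, being locally uniform limits of positive combinations of translates. Hence $\F$ contains a smooth function whose Laplacian is positive at some point, which we translate to $0$. Averaging over the orthogonal group gives $g\in\F$ with $g(x)=g(0)+c\|x\|^2+o(\|x\|^2)$ and $c>0$. Letting $t\downarrow0$ in $t^{-2}(g(tx)-g(0))$ we get $\|\cdot\|^2\in\F$. Letting $t\to\infty$ in $(2t)^{-1}(\|x+tv\|^2-t^2\|v\|^2)$ we get $\langle v,\cdot\rangle\in\F$.
\end{Proof}

\section{Exact globalization property}

Let $f:X\to\R$. In the terminology of \cite{syga}, a pair $(b,v)\in\R_+\times X$ belongs to the $\Phi_{lsc}$-subdifferential $\partial_{lsc}f(\bar x)$ if $\bar x$ is a global minimizer of $f+b\|\cdot\|^2-\langle v,\cdot\rangle$. It belongs to $\partial^{loc}_{lsc}f(\bar x)$ if $\bar x$ is a local minimizer of this function.

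\begin{definition}\label{EG}
A lower semicontinuous function $f:X\to\R$ has the {\em exact globalization property} (EG) if $\partial^{loc}_{lsc}f(x)=\partial_{lsc}f(x)$ for every $x\in X$.
\end{definition}

Equivalently, for every $\psi\in-\Phi_{lsc}$ all local minimizers of $f+\psi$ are global. Thus (EG) passes from $f$ to $f+\psi$. Convex functions and quadratic functions have (EG), as one sees by restricting them to lines. The next lemma lets us use (EG) without knowing that a minimizer exists.

\begin{lemma}\label{well}
Let $f$ have (EG), let $C\subset X$ be closed and let $-\infty<\inf_Cf<\beta$. Assume that every $x\in C$ with $f(x)<\beta$ has a neighbourhood $U$ such that $f\ge\beta$ on $U\setminus C$. Then $\inf_Xf=\inf_Cf$.
\end{lemma}

\begin{Proof}
Fix $x_0\in C$ with $f(x_0)<\beta$ and let $0<\varepsilon<\beta-f(x_0)$. By Proposition \ref{vp} there is $p\in\bar B(x_0,1)$ such that $f+\varepsilon\|\cdot-p\|^2$ attains its infimum over $C$. This infimum is less than $\beta$, so by assumption the minimizer is a local minimizer on $X$. By (EG) it is global. Hence
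$$
f(x)+\varepsilon(\|x-x_0\|+1)^2\ge\inf_Cf\qquad\forall\ x\in X,
$$
and we let $\varepsilon\downarrow0$.
\end{Proof}

\begin{proposition}\label{lsqm}
Every function with (EG) is l.s.q.m.
\end{proposition}

\begin{Proof}
Choose $r>0$ such that $f>f(0)-1$ on $C:=\bar B(0,r)$. The function $f+2r^{-2}\|\cdot\|^2$ exceeds $\beta:=f(0)+1$ on the boundary of $C$. By Lemma \ref{well} it is bounded below on $X$.
\end{Proof}

\subsection{Exact globalization and the minimax equality}

\begin{proposition}\label{MtoG}
If an admissible class $\F$ has $(M_k)$, then every maximum of $k$ members of $\F$ has (EG).
\end{proposition}

\begin{Proof}
Such maxima are preserved by adding elements of $-\Phi_{lsc}$. So it suffices to show that a local minimizer $x_0$ of $g=\max\{f_1,\dots,f_k\}$, $f_i\in\F$, is global. We may assume that $g(x_0)=0$ and $g\ge0$ on $\bar B(x_0,r)$. Put $f_0:=\|\cdot-x_0\|^2-r^2$. Then $\max\{f_0,g\}\ge0$ on $X$, so $\sum_i\lambda_if_i\ge0$ for some $\lambda\in\Delta_k$. Evaluation at $x_0$ gives $\lambda_0=0$. Therefore $g\ge0$ on $X$.
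\end{Proof}

The converse rests on the following proposition. The functions in it need not be bounded below.

\begin{proposition}\label{interval}
Let $a:X\times[0,1]\to\R$ be concave and continuous in $y$, and let $a(\cdot,y)$ have (EG) for every $y$. Then
$$
\max_{y\in[0,1]}\inf_{x\in X}a(x,y)=\inf_{x\in X}\max_{y\in[0,1]}a(x,y).
$$
\end{proposition}

\begin{Proof}
The maximum on the left exists in $[-\infty,+\infty)$ by upper semicontinuity. Suppose that the equality fails. After subtracting a constant we have
$$
\inf_xa(x,y)<0\quad\forall\ y,\qquad\qquad\max_ya(x,y)>0\quad\forall\ x.
$$
Put
\begin{align*}
C_y&:=\{x\ :\ a(x,y)\le0\text{ and }a(x,y')>0\text{ for some }y'>y\},\\
D_y&:=\{x\ :\ a(x,y)\le0\text{ and }a(x,y')>0\text{ for some }y'<y\}.
\end{align*}
By concavity these sets are disjoint. Their union is the closed set $\{x:a(x,y)\le0\}$, and by lower semicontinuity both are relatively open in it. Hence both are closed.

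Let $J_C$ be the set of those $y$ for which $a(\cdot,y)$ takes a negative value on $C_y$, and define $J_D$ in the same way. These sets are open in $[0,1]$ and cover it, while $1\notin J_C$ and $0\notin J_D$. By connectedness there are $s<t$ in $J_C\cap J_D$. Put
$$
f:=a(\cdot,s),\quad g:=a(\cdot,t),\quad C:=C_t,\quad D:=D_s,\quad\theta:=1-(t-s)\in(0,1).
$$
Let $x\in C$ and choose $y'>t$ with $a(x,y')>0$. Concavity gives $0\ge g(x)\ge\mu f(x)$, where $0<\mu:=(y'-t)/(y'-s)\le\theta$. This and the symmetric argument on $D$ show that
\begin{equation}\label{contr}
g\ge\theta f\ \text{ on }C,\qquad f\ge\theta g\ \text{ on }D.
\end{equation}
The open set $X\setminus D_t$ contains $C$, and $g>0$ at its points outside $C$. So Lemma \ref{well} with $\beta=0$ gives, for every nonnegative $\psi\in-\Phi_{lsc}$,
\begin{equation}\label{transfer}
-\infty<\inf_C(g+\psi)<0\quad\Longrightarrow\quad\inf_X(g+\psi)=\inf_C(g+\psi).
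\end{equation}
The same holds for $f$ and $D$.

The thresholds of $f$ and $g$ are finite by Proposition \ref{lsqm}. Let $b>\theta\tau(f)$ and choose $p\in C$ with $g(p)<0$. By \eqref{contr}, $g+b\|\cdot-p\|^2$ is bounded below on $C$, and by \eqref{transfer} it is bounded below on $X$. Thus $\tau(g)\le\theta\tau(f)$. By symmetry $\tau(f)\le\theta\tau(g)$, so both thresholds are zero.

Now take $b>0$ so small that $g+b\|\cdot\|^2$ has a negative value on $C$ and $f+b\|\cdot\|^2$ has a negative value on $D$. The infima $m_g$ and $m_f$ of these functions over $X$ are finite and negative. By \eqref{contr} and \eqref{transfer}, $m_g\ge\theta m_f$ and $m_f\ge\theta m_g$. Hence $m_f\ge\theta^2m_f$, which is impossible for a negative number.
\end{Proof}

\subsection{Exact globalization and paraconvexity}

From here to the end of Section 4, $X=\R^n$. We consider two hypotheses on a class $\F$.
\begin{description}
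\item[(T)] If $f\in\F$ and $u\in\R^n$, then $f(\cdot-u)\in\F$.
\item[(N)] There are $f_1,\dots,f_m\in\F$ such that on every Euclidean circle at least one $f_i$ does not coincide with an affine function.
\end{description}
For $n=1$ hypothesis (N) holds vacuously.

Let $V\supset\Phi_\pm$ be a linear space of real functions on $\R^n$. We call a nonempty closed set $T$ {\em $V$-exact} if, for every $\psi\in V$, the restriction $\psi|_T$ is continuous and all its local minimizers are global. A two-point set is not $V$-exact, since $V$ separates points.

\begin{lemma}\label{penalty}
Let $S\subset\R^n$ be closed and let $F:S\to\R_+$ be lower semicontinuous with a nonempty zero set $T$. Assume that, for every $\psi\in V$ and all sufficiently large $t$, the function $tF+\psi$ is lower semicontinuous on $S$ and all its local minimizers on $S$ are global. Then $T$ is $V$-exact.

In particular, the set of minimizers of a function from $V$ on a compact $V$-exact set is $V$-exact.
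\end{lemma}

\begin{Proof}
For $\psi\in V$ both $\psi$ and $-\psi$ are lower semicontinuous on $T$, so $\psi|_T$ is continuous. Let $x_0$ minimize $\psi$ on $T\cap B$, where $B=\bar B(x_0,r)$. Fix $\varepsilon>0$ and put $\psi_\varepsilon:=\psi+\varepsilon\|\cdot-x_0\|^2$. Choose $t_0$ such that the assumption holds for $\psi_\varepsilon$ and all $t\ge t_0$, and put $G:=t_0F+\psi_\varepsilon$.

For $t>0$ let $x_t$ minimize $G+tF$ on $S\cap B$, with the value $m_t\le\psi(x_0)$. As $G$ is bounded below on $S\cap B$, we have $F(x_t)\to0$ as $t\to\infty$. Every cluster point $x$ of $(x_t)$ therefore lies in $T\cap B$ and satisfies $\psi_\varepsilon(x)=G(x)\le\psi(x_0)$, which forces $x=x_0$. So $x_t\to x_0$, and $m_t\to\psi(x_0)$ by the lower semicontinuity of $G$.

For large $t$ the point $x_t$ is a local, hence global, minimizer of $G+tF$ on $S$. Thus $\psi_\varepsilon\ge m_t$ on $T$. Let $t\to\infty$ and then $\varepsilon\downarrow0$. For the last assertion take as $F$ the given function minus its minimal value.
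\end{Proof}

\begin{proposition}\label{convex}
Let $\F$ be an admissible class on $\R^n$ satisfying (T) or (N), all of whose members have (EG). Then every $f\in\F$ which is bounded below is convex. Consequently, all members of $\F$ are paraconvex and continuous.
\end{proposition}

\begin{Proof}
The last assertion follows from the first and Proposition \ref{lsqm}. Suppose that $f\in\F$ is bounded below and not convex. If (N) holds, let $f_1,\dots,f_m$ be the functions it provides; otherwise let $m=0$. Let $V$ be the linear span of $\Phi_\pm$ and $f_1,\dots,f_m$.

{\em 1. A compact $V$-exact set.} The $f_i$ are l.s.q.m. So we can choose first $\varepsilon>0$ and then $\eta>0$ so small that
$$
F_0:=f+\varepsilon\|\cdot\|^2+\eta(f_1+\dots+f_m)
$$
is not convex and $F_0-\frac\varepsilon2\|\cdot\|^2$ is bounded below. Some tilt of $F_0$ has more than one minimizer. Otherwise, by Proposition \ref{env}, every point would minimize a tilt and $F_0$ would be convex. Subtracting an affine function from $F_0$, we thus get $F\ge0$ whose zero set $T_0$ is compact and has more than one point. For $\psi\in V$ we have $tF+\psi\in\F$ when $t$ is large. By Lemma \ref{penalty}, $T_0$ is $V$-exact.

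{\em 2. Reduction to a sphere.} If some $\psi_j\in V$ is nonconstant on $T_{j-1}$ and has more than one minimizer there, let $T_j$ be the set of these minimizers. Each such step lowers the dimension of the space of restrictions $V|_{T_j}$. The process therefore stops at a set $S=T_p$ with more than one point, which is $V$-exact by Lemma \ref{penalty}, and
\begin{equation}\label{minimal}
\text{every }\psi\in V\text{ is constant on }S\text{ or has exactly one minimizer on }S.
\end{equation}

The boundary of the smallest ball containing $S$ meets $S$ in at least two points. If $c$ is its centre, then \eqref{minimal} applied to $-\|\cdot-c\|^2$ shows that $S$ lies on this boundary. Applied to linear functions, \eqref{minimal} shows that every proper exposed face of $\co S$ is a single point of $S$. So $S$ contains the relative boundary of $\co S$. A ray in the affine hull of $S$ issuing from a relative interior point of $\co S$ therefore meets $S$, and it meets the boundary of the ball only once. Hence $S$ is a whole round sphere in its affine hull. Its dimension $d$ is at least $1$, because two-point sets are not $V$-exact.

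{\em 3. The case (N).} Apply Proposition \ref{env} to $f_i|_S$, extended by $+\infty$, at the centre of $S$. We get a tilt of $f_i$ with more than one minimizer on $S$. By \eqref{minimal} this tilt is constant on $S$. So all the $f_i$ are affine on $S$, which contains a circle. This contradicts (N).

{\em 4. The remaining case.} Now (T) holds and $V=\Phi_\pm$. Let $e_0,\dots,e_d$ be an orthonormal basis of the direction space of the affine hull of $S$. Put $u_0:=0$ and $u_i:=\delta e_i$ for $1\le i\le d$. For small $\delta>0$ the spheres $S+u_i$ have exactly two common points. Define
$$
\widetilde F:=\sum_{i=0}^dF(\cdot-u_i),\qquad\widetilde\psi_j:=\sum_{i=0}^d\psi_j(\cdot-u_i)\in V,\qquad\widetilde T_j:=\bigcap_{i=0}^d(T_j+u_i).
$$
Then $\widetilde T_0$ is the zero set of $\widetilde F$. Since $\widetilde T_j\ne\emptyset$, it is the set of minimizers of $\widetilde\psi_j$ on $\widetilde T_{j-1}$. By (T), $t\widetilde F+\psi\in\F$ for $\psi\in V$ and large $t$. Lemma \ref{penalty} shows successively that $\widetilde T_0,\dots,\widetilde T_p$ are $V$-exact. But $\widetilde T_p$ has exactly two points, a contradiction.
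\end{Proof}

\section{Splitting condition}

Let $E$ be a subspace of $\R^n$ and let $P$ be the orthogonal projection onto $E^\perp$. We say that $f$ is {\em quadratic along $E$} if $f=q+h\circ P$, where $q$ is quadratic on $\R^n$ and $h$ is a function on $E^\perp$. In that case
\begin{equation}\label{Qf}
f(x+e)+f(x-e)-2f(x)=2Q_f(e)\qquad\forall\ x\in\R^n,\ e\in E,
\end{equation}
for a quadratic form $Q_f$ on $E$, which depends linearly on $f$.

\begin{definition}\label{split}
An admissible class $\F$ on $\R^n$ satisfies the {\em splitting condition} $(S_k)$ if there is a subspace $E$ such that
\begin{description}
\item{a)} every $f\in\F$ is quadratic along $E$;
\item{b)} for every nonconvex $f\in\F$, the form $Q_f$ is negative definite on some $k$-dimensional subspace of $E$.
\end{description}
\end{definition}

We shall use the second differences
$$
\delta^2f(x,u):=\frac{f(x+u)+f(x-u)-2f(x)}{2\|u\|^2},\qquad u\ne0.
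$$
A lower semicontinuous function is convex if and only if they are all nonnegative.

\begin{remark}\rm
a) The convex functions satisfy every $(S_k)$ with $E=\{0\}$. The quadratic functions satisfy $(S_1)$ with $E=\R^n$. If $\dim E=k$, the functions $\varphi+h\circ P$ with $\varphi\in\Phi_\pm$ and $h$ convex form a translation invariant class with $(S_k)$.

b) For $k=1$, part b) of the definition can be written as a system of linear inequalities. Let $\mathcal R$ be the set of positive semidefinite operators on $E$ of trace at most $1$, and regard $Q_f$ as a symmetric operator. Given part a), part b) holds if and only if there are $R(x,u)\in\mathcal R$ such that
$$
\delta^2f(x,u)\ge\tr\big(R(x,u)Q_f\big)\qquad\forall\ f\in\F,\ x\in\R^n,\ u\neq0.
$$
These inequalities clearly make $f$ convex when $Q_f\ge0$. Conversely, part b) makes $f+\rho\|\cdot\|^2$ convex for $\rho=-\min_{R\in\mathcal R}\tr(RQ_f)$, so $\delta^2f(x,u)\ge\min_{R\in\mathcal R}\tr(RQ_f)$. The bilinear minimax theorem then gives one $R$ which works for all $f\in\F$.
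\end{remark}

The splitting condition yields exact globalization for maxima over sets of dimension less than $k$. Neither (T) nor (N) is needed for this.

\begin{proposition}\label{suff}
Let $\F$ satisfy $(S_k)$ and let $Y$ be a nonempty compact convex set of dimension at most $k-1$ in a Euclidean space. Let $a:\R^n\times Y\to\R$ be concave and continuous in $y$, with $a(\cdot,y)\in\F$ for every $y$. Then $g:=\max_{y\in Y}a(\cdot,y)$ has (EG).
\end{proposition}

\begin{Proof}
The assumptions are preserved by adding elements of $-\Phi_{lsc}$, so we have to show that local minimizers of $g$ are global. By \eqref{Qf}, the form $Q_y:=Q_{a(\cdot,y)}$ depends continuously on $y$. Choose $\rho\ge0$ such that $Q_y+\rho\|\cdot\|^2\ge0$ on $E$ for all $y$. By $(S_k)$, every $a(\cdot,y)+\rho\|\cdot\|^2$ is convex. It follows that $a$ is jointly continuous (\cite{rock}, Theorem 10.7).

Assume first that $a$ is strictly concave in $y$. Then the maximizer $y(x)$ of $a(x,\cdot)$ is unique and continuous in $x$. Let $\bar x$ be a local minimizer of $g$ and let $\bar y:=y(\bar x)$.

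We claim that $a(\cdot,\bar y)$ is convex. If not, there is a $k$-dimensional subspace $W\subset E$ on which $Q_y$ is negative definite for all $y$ near $\bar y$. Since $\dim Y\le k-1$, the Borsuk--Ulam theorem gives arbitrarily small $w\in W\setminus\{0\}$ with $y(\bar x+w)=y(\bar x-w)=:y'$. Then
$$
g(\bar x+w)+g(\bar x-w)=2a(\bar x,y')+2Q_{y'}(w)<2g(\bar x),
$$
contrary to local minimality. This proves the claim.

We continue with the classical saddle point argument (cf.\ \cite{ekeland}, Chapter VI). Fix $x$ and put $x_t:=(1-t)\bar x+tx$, $y_t:=y(x_t)$. For small $t>0$,
$$
g(\bar x)\le a(x_t,y_t)\le(1-t)g(\bar x)+t\,a(x,y_t)+\rho t(1-t)\|x-\bar x\|^2.
$$
Subtract $(1-t)g(\bar x)$, divide by $t$ and let $t\downarrow0$. We get $a(\bar x,\bar y)\le a(x,\bar y)+\rho\|x-\bar x\|^2$ for all $x$. As $a(\cdot,\bar y)$ is convex, $\bar x$ minimizes it. Hence $g(x)\ge a(x,\bar y)\ge g(\bar x)$ for all $x$.

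In the general case, let $x_0$ minimize $g$ on $\bar B(x_0,r)$, where $0<r\le1$. For $\varepsilon>0$ choose $\eta>0$ with $\eta\max_Y\|y\|^2<\varepsilon r^2$, and put
$$
\widetilde g(x):=\max_{y\in Y}\big(a(x,y)+\varepsilon\|x-x_0\|^2-\eta\|y\|^2\big).
$$
On the boundary of the ball we have $\widetilde g>g(x_0)\ge\widetilde g(x_0)$. So $\widetilde g$ has a local minimizer $\bar x$ inside the ball, and it is global by the first part. Therefore
$$
g(x)+\varepsilon\|x-x_0\|^2\ge\widetilde g(x)\ge\widetilde g(\bar x)\ge g(x_0)-\varepsilon\qquad\forall\ x,
$$
and we let $\varepsilon\downarrow0$.
\end{Proof}

We turn to necessity. The first step finds $k$ flat directions for each nonconvex member separately.

\begin{lemma}\label{flat}
Let $\F$ be an admissible class on $\R^n$ satisfying (T) or (N), and let every maximum of $k$ members of $\F$ have (EG). If $f\in\F$ is not convex, then the lineality space $W_f$ of $f+\rho(f)\|\cdot\|^2$ has dimension at least $k$.
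\end{lemma}

\begin{Proof}
By Proposition \ref{convex}, $0<\rho(f)<\infty$. Put $g:=f+\rho(f)\|\cdot\|^2$ and suppose that $d:=\dim W_f<k$. Let $v_0,\dots,v_d\in W_f$ be affinely independent and put $p:=\max_i\langle v_i,\cdot\rangle$.

A vector in the lineality space of $g+p$ lies in the lineality spaces of both convex summands, which are $W_f$ and $W_f^\perp$. So it is zero. By Proposition \ref{lin}, some function $G=g+p-\langle v,\cdot\rangle$ tends to $+\infty$ at infinity. Choose $r>0$ such that $G>G(0)+1$ on the sphere $\|x\|=r$, and let $0<\varepsilon<\min\{\rho(f),r^{-2}\}$.

The function $G-\varepsilon\|\cdot\|^2$ has a local minimizer inside this sphere, and it is a maximum of $d+1\le k$ members of $\F$. By (EG) it is bounded below. Since $p-\langle v,\cdot\rangle$ grows at most linearly, the member $g-\frac\varepsilon2\|\cdot\|^2$ of $\F$ is bounded below. By Proposition \ref{convex} it is convex, which contradicts the definition of $\rho(f)$.
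\end{Proof}

The second step shows that, for a generic member, the whole class is quadratic in these directions. Put
$$
E(f):=\{e\ :\ f(\cdot+te)-f\text{ is affine for every }t\in\R\},\qquad E(\F):=\bigcap_{f\in\F}E(f).
$$
These sets are linear subspaces.

A continuous function $f$ is quadratic along every subspace $E\subset E(f)$. Indeed, for $e\in E$ write
$$
f(x+e)=f(x)+f(e)-f(0)+\langle Le,x\rangle .
$$
The map $L$ is additive and continuous, hence linear. The identity shows that $\langle Le,e'\rangle$ is symmetric on $E$ and that $f(e)-f(0)-\frac12\langle Le,e\rangle$ is additive on $E$. So $f|_E$ is quadratic, and taking $x\in E^\perp$ gives the required decomposition.

\begin{proposition}\label{nec}
Under the assumptions of Lemma \ref{flat}, the class $\F$ satisfies $(S_k)$ with $E=E(\F)$.
\end{proposition}

\begin{Proof}
All members of $\F$ are continuous by Proposition \ref{convex}, so they are quadratic along $E$. Let $f\in\F$ be nonconvex. Since the dimension is finite, there are $f_1=f,f_2,\dots,f_m\in\F$ with $E=\bigcap_iE(f_i)$. For $c\in\R^m_+$ put $f_c:=\sum_ic_if_i$ and
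\begin{equation}\label{sigma}
\sigma(c):=\rho(f_c)=\max\Big\{0,\ \sup_{x,\ u\ne0}\Big(-\sum_ic_i\,\delta^2f_i(x,u)\Big)\Big\}.
\end{equation}
The function $\sigma$ is finite, convex and lower semicontinuous on $\R_+^m$, and it is positive at $c^*:=(1,0,\dots,0)$. It is differentiable at almost every point of the open orthant. Let $c$ be such a point, so close to $c^*$ that $\sigma(c)>0$.

We claim that $W_{f_c}\subset E$. Let $w\in W_{f_c}\setminus\{0\}$. For every $x$ and every $t\ne0$ we have $\delta^2f_c(x,tw)=-\sigma(c)$. Thus the linear function in \eqref{sigma} with the index $(x,tw)$ minorizes $\sigma$ and touches it at $c$. By differentiability,
$$
\delta^2f_i(x,tw)=-\partial_i\sigma(c)=:\kappa_i\qquad\forall\ x,\ t\ne0,\ i=1,\dots,m.
$$
Hence the continuous function $t\mapsto f_i(x+tw)-\kappa_it^2\|w\|^2$ is affine, that is,
$$
f_i(x+tw)=f_i(x)+t\beta_i(x)+\kappa_it^2\|w\|^2
$$
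for some function $\beta_i$. For each $t$ the function $x\mapsto f_i(x+tw)+\rho(f_i)\|x\|^2$ is convex. So $f_i+\rho(f_i)\|\cdot\|^2+t\beta_i$ is convex for all $t\in\R$. Dividing by $|t|$ and letting $t\to\pm\infty$, we see that $\beta_i$ is both convex and concave, hence affine. Therefore $w\in E(f_i)$ for every $i$, which proves the claim.

By Lemma \ref{flat}, $Q_{f_c}=-\sigma(c)\|\cdot\|^2$ on some $k$-dimensional subspace of $E$. Let $c\to c^*$ along a sequence of points as above for which these subspaces converge to a $k$-dimensional subspace $W\subset E$. Since $Q_{f_c}\to Q_f$ and $\sigma$ is lower semicontinuous, $Q_f\le-\rho(f)\|\cdot\|^2$ on $W$.
\end{Proof}

The following example shows that the assumption ``(T) or (N)'' cannot be omitted.

\begin{example}\label{radial}\rm
Let $n\ge2$ and let $\F$ consist of the functions $\alpha(\|x\|^2)+\langle v,x\rangle$ with $\alpha:\R\to\R$ convex. This class is admissible and has $(M_{n-1})$.

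To see this, take $n$ members $f_i$, given by $\alpha_i$ and $v_i$, with $\max_if_i\ge0$. There is $u\ne0$ with $\langle v_i,u\rangle\le0$ for all $i$. If $s\ge\|x\|^2$, choose $t\ge0$ with $\|x+tu\|^2=s$. Then $\alpha_i(s)+\langle v_i,x\rangle\ge f_i(x+tu)$. So the convex functions $\alpha_i(s)+\langle v_i,x\rangle$ have a nonnegative maximum on the convex set $\{(x,s):s\ge\|x\|^2\}$. By the convex minimax theorem \cite{fan}, one of their convex combinations is nonnegative there, and in particular for $s=\|x\|^2$.

The member $(\|x\|^2-1)^2$ is nonconvex and bounded below, so $(S_1)$ fails.
\end{example}

\section{Minimax theorems}

We begin with two theorems which hold in every Hilbert space. A {\em section} of $Y\subset\R^k$ is a nonempty set of the form $\{y\in Y:y_1=t_1,\dots,y_j=t_j\}$ with $1\le j\le k$.

\begin{theorem}\label{sections}
Let $X$ be a Hilbert space and let $Y\subset\R^k$ be nonempty, compact and convex. Let $a:X\times Y\to\R$ be concave and continuous in $y$. If $\max_{y\in Y'}a(\cdot,y)$ has (EG) for every section $Y'$ of $Y$, then \eqref{mm} holds.
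\end{theorem}

\begin{Proof}
Let $\gamma:=\inf_x\max_{y\in Y}a(x,y)$ and let $I$ be the projection of $Y$ on the first coordinate. For $t\in I$ put
$$
a_1(x,t):=\max\{a(x,y):y\in Y,\ y_1=t\}.
$$
This function is finite, concave and upper semicontinuous in $t$, hence continuous on the compact interval $I$. By Proposition \ref{interval} (or trivially, if $I$ is a point) there is $t_1\in I$ with $\inf_xa_1(x,t_1)=\gamma$. So $\gamma$ does not change when $Y$ is replaced by its section $y_1=t_1$. Repeating this for the other coordinates, we obtain $\bar y\in Y$ with $\inf_xa(x,\bar y)=\gamma$.
\end{Proof}

\begin{theorem}\label{criterion}
An admissible class $\F$ on a Hilbert space has $(M_k)$ if and only if
$$
\partial^{loc}_{lsc}g(x)=\partial_{lsc}g(x)\qquad\forall\ x\in X
$$
for every maximum $g$ of $k$ members of $\F$.
\end{theorem}

\begin{Proof}
Necessity is Proposition \ref{MtoG}. For sufficiency apply Theorem \ref{sections} to
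$$
Y=\Big\{y\in\R_+^k:\sum_iy_i\le1\Big\},\qquad a(\cdot,y)=\Big(1-\sum_iy_i\Big)f_0+\sum_iy_if_i .
$$
Every section of $Y$ is a simplex with at most $k$ vertices. So the maximum of $a$ over it is a maximum of $k$ members of $\F$.
\end{Proof}

We now state the main theorem.

\begin{theorem}\label{main}
Let $\F$ be an admissible class on $\R^n$ which satisfies (T) or (N), and let $k\ge1$. The following conditions are equivalent:
\begin{description}
\item[{\em (i)}] $\F$ has $(M_k)$;
\item[{\em (ii)}] every maximum of $k$ members of $\F$ has (EG);
\item[{\em (iii)}] $\F$ satisfies the splitting condition $(S_k)$;
\item[{\em (iv)}] equality \eqref{mm} holds for every nonempty compact convex $Y\subset\R^k$ and every function $a:\R^n\times Y\to\R$ which is concave and continuous in $y$ and satisfies $a(\cdot,y)\in\F$ for all $y\in Y$.
\end{description}
\end{theorem}

\begin{Proof}
Proposition \ref{MtoG} gives $(i)\Rightarrow(ii)$, and Proposition \ref{nec} gives $(ii)\Rightarrow(iii)$. Sections of $Y$ have dimension at most $k-1$, so Proposition \ref{suff} and Theorem \ref{sections} give $(iii)\Rightarrow(iv)$. Finally, $(i)$ is a special case of $(iv)$.
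\end{Proof}

For classes which do not distinguish any direction, the list is short.

\begin{theorem}\label{rigid}
Let $\F$ be an admissible class on $\R^n$, invariant under translations and rotations. Then $\F$ has $(M_k)$ if and only if at least one of the following holds:
\begin{description}
\item{a)} all members of $\F$ are convex;
\item{b)} $k=1$ and all members of $\F$ are quadratic;
\item{c)} $k\le n$ and $\F=\Phi_\pm$.
\end{description}
\end{theorem}

\begin{Proof}
Each of a), b), c) implies $(S_k)$, hence $(M_k)$. Conversely, let $\F$ have $(M_k)$ and a nonconvex member. By Propositions \ref{MtoG} and \ref{nec}, $(S_k)$ holds with $E=E(\F)$. This subspace is rotation invariant and has dimension at least $k$. So $E=\R^n$, $k\le n$, and all members are quadratic. For $k=1$ this is b).

Let $k\ge2$. The forms $Q_f$, $f\in\F$, make up a rotation invariant convex cone containing $\|\cdot\|^2$. Suppose that one of them is not a multiple of $\|\cdot\|^2$. Rotations act irreducibly on the trace-free forms, so the cone spans the space of all quadratic forms, and its interior is dense in it. It therefore contains a form whose least eigenvalue is negative and simple. After adding a suitable nonnegative multiple of $\|\cdot\|^2$ we obtain a form in the cone with exactly one negative eigenvalue, contrary to $(S_k)$.

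Hence $\F\subset\Phi_\pm$. Equality holds because $\F$ is admissible and has a nonconvex member.
\end{Proof}

For closed classes we obtain a statement in which $\Phi_{lsc}$ no longer appears.

\begin{theorem}\label{three}
Let $\F$ be a convex cone of continuous functions on $\R^n$ which contains the constants, is closed under locally uniform convergence and is invariant under similarities. Every strict local minimizer of every member of $\F$ is global if and only if all members are convex, or all are quadratic, or all are superharmonic.
\end{theorem}

\begin{Proof}
Sufficiency is clear, since a superharmonic function has no strict local minimizer. For necessity, assume that some member is not superharmonic. Then $\F$ is admissible by Proposition \ref{auto}. A local minimizer $x_0$ of $f\in\F$ is a strict local, hence global, minimizer of $f+\varepsilon\|\cdot-x_0\|^2$ for every $\varepsilon>0$. So it is a global minimizer of $f$, and all members have (EG). Apply Theorems \ref{criterion} and \ref{rigid} with $k=1$.
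\end{Proof}

Theorem \ref{rigid} depends on the finite dimension of the space.

\begin{example}\label{infinite}\rm
Let $\dim X=\infty$ and let $\F$ consist of the finite maxima of functions from $\Phi_\pm$. This class is admissible and invariant under all surjective isometries.

Any finite set of its members consists of convex functions of $(Px,\|x\|^2)$ for one orthogonal projection $P$ of finite rank. Since $\ker P\ne\{0\}$, the range of this map is the convex set $\{(z,s)\in PX\times\R:s\ge\|z\|^2\}$. By the convex minimax theorem, $\F$ has $(M_k)$ for every $k$. Yet it contains $\big|\|x\|^2-1\big|$, which is neither convex nor quadratic.
\end{example}

The alternative is restored when the class contains enough convex quadratic functions. The hypothesis of the last theorem holds, in particular, for every admissible class which is invariant under bounded invertible linear changes of variables.

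\begin{theorem}\label{hilbert}
Let $\F$ be an admissible class on a Hilbert space $X$ which contains all strongly convex continuous quadratic forms. Then $\F$ has $(M_k)$ if and only if all its members are convex, or $k=1$ and all its members are quadratic.
\end{theorem}

\begin{Proof}
Sufficiency follows from Theorem \ref{criterion}. Let $\F$ have $(M_k)$ and a nonconvex member $f$. Let $Z$ be any finite-dimensional subspace on which $f$ is not convex. The restrictions to $Z$ form an admissible class $\F|_Z$. It satisfies (N), because finitely many positive definite forms span all quadratic forms on $Z$.

We check condition $(ii)$ of Theorem \ref{main} for $\F|_Z$. Let $g$ be a maximum of $k$ members of $\F$, and let $x_0\in Z$ minimize $g$ on $Z\cap B$, where $B=\bar B(x_0,r)$. For $\varepsilon>0$ and $t\ge0$ the function
$$
g_t:=g+\varepsilon\|\cdot-x_0\|^2+t\dist^2(\cdot,Z)
$$
is again a maximum of $k$ members of $\F$. So it has (EG) and is l.s.q.m. A bounded sequence whose distance to $Z$ tends to zero has a convergent subsequence. Hence, by lower semicontinuity,
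$$
\lim_{t\to\infty}\inf_Kg_t=\inf_{K\cap Z}g_0
$$
for every bounded closed set $K$ meeting $Z$. For $K=B$ this limit is $g(x_0)$, and for the boundary of $B$ it is at least $g(x_0)+\varepsilon r^2$. Lemma \ref{well} with $\beta=g(x_0)+\varepsilon r^2/2$ gives $\inf_Xg_t=\inf_Bg_t$ for large $t$. Letting $t\to\infty$ and then $\varepsilon\downarrow0$, we get $g\ge g(x_0)$ on $Z$.

Thus $\F|_Z$ satisfies $(S_k)$ with some $E\subset Z$, and its members are continuous. Choose $e\in E$ with $Q_f(e)<0$. For all $u\in Z$ near $e$ we have $\delta^2f(0,u)<0$. Fix such a $u$ and a number $0<\varepsilon<-\delta^2f(0,u)$. The members
$$
f_t:=f+\varepsilon\|\cdot\|^2+t\dist^2(\cdot,\R u),\qquad t\ge0,
$$
are all nonconvex on $Z$. For large $t$ the form $Q_{f_t}$ is positive definite on $E\cap u^\perp$, which has codimension at most one in $E$. By $(S_k)$ this forces $k=1$. If $u\notin E$, then $Q_{f_t}$ is positive definite on all of $E$ for large $t$, which is impossible.

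So $E$ contains a neighbourhood of $e$ in $Z$, that is, $E=Z$. Every member of $\F$ is therefore quadratic on $Z$. Since $Z$ can be chosen to contain any given finite-dimensional subspace, every member is quadratic.
\end{Proof}

\end{document}
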